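# Learning High-Dimensional Deep Latent Variable Models at the Minimax Rate with the Exact Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep latent variable models (DLVMs) are parsimonious submodels of nonparametric mixtures, but the statistical value of this parsimony is poorly understood in high dimension. We determine their minimax Hellinger risk up to logarithmic factors, jointly in the sample size $n$, the number of features $p$ and the signal strength $L$, when $p$ grows polynomially with $n$. Gaussian, heteroscedastic Gaussian and Bernoulli outputs all give the same rate. For $L$-Lipschitz decoders of a $d$-dimensional code, learning starts at $n\approx pL^d$ and proceeds at the rate $(pL^d/n)^{(d+4)/(2d+4)}$, whose exponent exceeds $1/2$ for every $d$. An infinite sequence of explicit phase transitions follows. We then study maximum likelihood. Even with a known variance and a unit Lipschitz constraint, it needs about $p^{d/2}$ observations when $d\ge3$, although about $p$ suffice. A sparsity penalty on a neural decoder restores optimality over a wide range of sample sizes. Finally, the same minimax rate governs missing data imputation.

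## 1 Introduction

Factor analysis explains $p$ features by $d$ latent ones using about $pd$ parameters, so its statistical cost is easy to anticipate. Kingma and Welling (2014) and Rezende et al. (2014) replaced its linear map by a neural network, for which no such count is available. Mattei and Frellsen (2018) studied the exact likelihood of the resulting models. They showed that it can be unbounded unless the output variance is constrained, and that decoders of large capacity reach the likelihood of the best nonparametric mixture. They left two directions open: the asymptotics of DLVMs, and the principled regularisation of maximum likelihood. This paper addresses both in high dimension.

### 1.1 Deep latent variable models with smooth decoders

We observe i.i.d. vectors $x_1,\dots,x_n$ with $p$ features and density

$$p_f(x)=\int_{[0,1]^d}\Phi(x\mid f(z))\,dz,\qquad \Phi(x\mid\eta)=\prod_{l=1}^p\varphi(x^{(l)}\mid\eta_l).$$

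The *decoder* $f$ takes values in $H=H_1^p$. The *output family* is an exponential family with natural parameter in $H_1$. We consider three cases:

- **(G)** The Gaussian $\mathcal N(\eta,1)$, with $H_1=\mathbb R$.
- **(B)** The Bernoulli distribution with logit $\eta$, with $H_1=\mathbb R$.
- **(V)** The Gaussian $\mathcal N(\mu,\sigma^2)$, with $\eta=(\mu/\sigma^2,1-1/\sigma^2)$. Here $H_1$ is a fixed compact convex subset of $\mathbb R\times(-\infty,1)$ containing $[-1,1]\times\{0\}$. The variances are thus learned, under a spectral constraint.

Let $\beta>0$ and $s=\lceil\beta\rceil-1$, and let $|\cdot|$ be the Euclidean norm. The class $\mathcal F$ consists of the $C^s$ decoders such that

$$|\partial^\gamma f(0)|\le L\quad(|\gamma|\le s),\qquad|\partial^\gamma f(z)-\partial^\gamma f(z')|\le L|z-z'|^{\beta-s}\quad(|\gamma|=s).$$

In case (G), a noise level $\sigma$ amounts to replacing $L$ by $L/\sigma$. When every feature varies by a constant amount, as pixels do, $L$ is of order $\sqrt p$. The dependence on $L$ is therefore part of the question.

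We write $\ell(q)=\sum_i\log q(x_i)$ and $\mathsf h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. The minimax risk is

$$\mathcal R_n=\inf_{\hat p}\sup_{f\in\mathcal F}\mathbb E\,\mathsf h^2(\hat p,p_f).$$

**Conventions.** We fix $d$, $\beta$, the output family and an arbitrary $\kappa\ge1$. Throughout, $n$ is large, $n^{1/\kappa}\le p\le n$ and $1\le L\le n^\kappa$. In cases (B) and (V) we also assume $L\le\sqrt p$. The constants $c,C>0$ depend only on the fixed quantities and may change from line to line. We write $A\lesssim B$ for $A\le C(\log n)^CB$, and $A\approx B$ when also $B\lesssim A$. A quantity is *negligible* if it decays faster than every power of $n$.

### 1.2 Earlier rates of convergence

One line of work approximates the decoder itself. For Gaussian outputs, it gives squared errors of order $n^{-2\beta/(2\beta+d)}$. Chae et al. (2023) obtained this rate for sieve maximum likelihood with $p$ fixed. Yakovlev and Puchkin (2025) obtained it for score estimation, multiplied by a large power of $p$, under a coordinatewise Hölder condition; see also Yakovlev et al. (2025). They raised the question of the minimax rate and observed that the score is analytic.

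A second line treats the model as a mixture. For fixed $p$, Gaussian mixtures with compactly supported means can be learned at the rate $(\log n)^{p+1}/n$ (Saha and Guntuboyina, 2020), which is vacuous in our regime. Doss et al. (2023) proved the rate $p/n$ for a bounded number of components. The sampling argument of Maurey and of Li and Barron (1999) leads to bounds of the type $\sqrt{p/n}$, but ignores smoothness. Gatmiry et al. (2024) learn noisy manifolds in quasi-polynomial time, and Chakraborty and Dunson (2026) treat linear decoders with an unknown prior. None of these results determines $\mathcal R_n$.

**Contributions.** Our question is the following: *how much data does a DLVM need, and does its exact likelihood use that data well?*

- We find the *minimax rate for all $(n,p,L)$ in the range above*, and attain it by maximising the exact likelihood over a sieve of decoders (Theorem 1).
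- We locate the *consistency threshold of maximum likelihood at unlimited capacity* under a Lipschitz constraint (Theorem 2).
- We show that a *penalised neural decoder is adaptively optimal*, in particular for Lipschitz decoders whenever $n\le L^dp^3$ (Theorem 3).
- We deduce the *minimax rate of imputation* (Corollary 2).

## 2 How much data does a deep latent variable model need?

Define

$$N=L^{d/\min(\beta,1)},\qquad a(m)=\min(1,Lm^{-\beta/d})\quad\text{for real }m\ge1.$$

The number $N$ counts the regions of the code space that one observation can tell apart. The number $a(m)$ is the size of the details of the decoder that are missed by a partition into $m$ cubes. The central quantity is

$$b(m)=\min\Big(1,\frac Nm\Big)\;a(m)^2\prod_{j\ge0:\ m/p^j>N}a(m/p^j)^2. \tag{1}$$

As we will see, it is the error with which the densities $p_f$ can be described using about $mp$ numbers. It is nonincreasing in $m$. We balance it against the cost of estimating these numbers:

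$$m_*=\inf\{m\ge1:\ b(m)\le mp/n\},\qquad\varepsilon_n=\min(1,m_*p/n).$$

**Theorem 1 (Minimax rate).** *For each of the families (G), (B) and (V), we have $\mathcal R_n\approx\varepsilon_n$. The upper bound is attained by maximising the exact likelihood over a finite subset of $\mathcal F$.*

*Proof.* The two bounds are proved in Appendices A and B. For the upper bound, we expand the output density so that each order is centred at a different approximation of the decoder. The term of order $j$ involves tensors with $p^j$ entries, which we can afford to store on $m/p^{j-1}$ cubes. The remainder is a product of errors at these resolutions, and sampling it gives the factor $N/m$. For the lower bound, we build a tree of bumps with branching factor of order $p$ and hide a vector at each leaf. The low-order moments are too few to reveal these vectors, and the higher moments have the size prescribed by (1). ∎

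Solving $b(m)=mp/n$ on each interval $Np^{k-2}<m\le Np^{k-1}$ gives explicit rates.

**Corollary 1.** *Suppose that $\beta\le1$ or $L=1$, and let $t_j=2j+1+\beta j(j+3)/d$. If $n\le Np$, then $\mathcal R_n\approx1$. If $k\ge2$ and $Np^{t_{k-2}}\le n\le Np^{t_{k-1}}$, then*

$$\mathcal R_n\approx\Big(\frac{Np}{n}\Big)^{\frac{d+2k\beta}{2d+2k\beta}}\;p^{\frac{\beta(k-1)(k-2)}{2d+2k\beta}}.$$

For Lipschitz decoders, the first phases are as follows.

| Range of $n/L^d$ | Minimax risk |
|---|---|
| below $p$ | $1$ |
| from $p$ to $p^{3+4/d}$ | $(pL^d/n)^{(d+4)/(2d+4)}$ |
| from $p^{3+4/d}$ to $p^{5+10/d}$ | $p^{1/(d+3)}(pL^d/n)^{(d+6)/(2d+6)}$ |

**The exponent escapes the curse of the intrinsic dimension.** The dimension $d$ determines when learning starts, through $N$. After that, the exponent is always larger than $1/2$. For $d=10$ and $\beta=1$, it starts at $7/12$, whereas approximating the decoder gives $1/6$.

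**What about smoother decoders with a strong signal?** If $\beta>1$ and $L$ is large, there is an initial phase with $m_*<N$. Its rate is $\min\{1,(pL^{d/\beta}/n)^{2\beta/(2\beta+d)}\}$, so the classical exponent is correct there. The later phases are separated by parametric stretches with rates $Np/n$, $Np^2/n$, and so on. These come from the jumps of $b$.

## 3 Is maximum likelihood optimal for deep latent variable models?

### 3.1 On the large capacity limit

Without a constraint on the decoder, maximum likelihood overfits badly. For example, the Bernoulli nonparametric estimate is the empirical distribution. A natural remedy is to fix the variance, bound the Lipschitz constant and leave the capacity unlimited. The model is then compact and well specified, and its likelihood is bounded. This remedy works only beyond a threshold much larger than that of Theorem 1.

**Theorem 2 (Threshold for maximum likelihood).** *Consider case (G) with $\beta=L=1$, and let $\hat f$ maximise $\ell(p_f)$ over all of $\mathcal F$.*

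1. *For every $d$,*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathsf h^2(p_{\hat f},p_f)\lesssim\varepsilon_n+\frac{p^{d/2}}n.$$
2. *Suppose that $d\ge3$ and $n(\log n)^d/p^{d/2}\to0$. If the true decoder is the linear map $f_0(z)=(z,0,\dots,0)$, then $\mathsf h^2(p_{\hat f},p_{f_0})\ge c$ with probability tending to one.*

*Proof.* See Appendix C. A Lipschitz decoder can point a spike of height $n^{-1/d}$ at each observation, and gain about $\sqrt p\,n^{-1/d}$ in log-likelihood per point. Below the threshold, these spikes use up the Lipschitz budget that the signal needs. In general, only about $p+p^{d/2}$ observations can be affected in this way. ∎

Unpenalised maximum likelihood is therefore optimal when $d\le2$, and also when $m_*\ge p^{d/2-1}$. For $d\ge3$ and $n=p^t$ with $1<t<d/2$, it is inconsistent although the minimax risk decays polynomially. Maximum likelihood is known to lose rates over very large classes (Birgé and Massart, 1993). Here it loses consistency, on data from a linear factor model.

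### 3.2 Restoring optimality with a penalty

The sieve of Theorem 1 depends on $(d,\beta,L)$. We now replace it by a perceptron with one hidden layer and a factorised output matrix. Let the code be uniform on $[0,1]$, and set

$$f_\theta(z)=UV\tanh(wz+w'),\qquad\theta=(U,V,w,w').$$

Both inner dimensions equal $n^{\nu}$, and the weights lie in $n^{-\nu}\mathbb Z\cap[-n^\nu,n^\nu]$, where $\nu$ is a large absolute integer. In case (V), each feature's parameter is then projected on a small fixed closed convex neighbourhood of $H_1$. With $\|\theta\|_0$ the number of nonzero weights, let

$$\hat\theta\in\arg\max_\theta\ \big\{\ell(p_{f_\theta})-10\nu\,\|\theta\|_0\log n\big\}.$$

**Theorem 3 (Adaptive optimality).** *If $m_*\ge N$ and $n\le Np^3$, then, for each of the three output families,*

$$\sup_{f\in\mathcal F}\mathbb E\,\mathsf h^2(p_{f_{\hat\theta}},p_f)\lesssim\varepsilon_n.$$

*Proof.* See Appendix D. In each of about $N$ regions, we project the decoder on a subspace of dimension about $m_*/N$ and discretise it with about $p$ atoms. The matrix $U$ stores the subspaces and $V$ stores the atoms. ∎

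This estimator uses no knowledge of $d$, $\beta$ or $L$. The condition $m_*\ge N$ is automatic when $L=1$. It can be dropped when $\beta\le1$, because $\varepsilon_n=1$ if it fails.

## 4 Missing data imputation at the minimax rate

Suppose that the training data are complete, and that a fixed set of $\lfloor p/2\rfloor$ features is missing at test time. We assess an estimated conditional distribution by the loss

$$\int\mathsf h^2\big(\hat p(\cdot\mid x^{\rm obs}),\,p_f(\cdot\mid x^{\rm obs})\big)\,p_f(x^{\rm obs})\,dx^{\rm obs}.$$

**Corollary 2.** *The minimax risk for this loss is $\approx\varepsilon_n$. It is attained by the exact conditional distribution of the estimator of Theorem 1, and by that of Theorem 3 under its conditions.*

*Proof.* The loss is the squared Hellinger distance between $p_f$ and $p_f(x^{\rm obs})\hat p(x^{\rm miss}\mid x^{\rm obs})$. If the conditional comes from a joint density $\hat p$, the triangle inequality and contraction under marginalisation bound the loss by $4\mathsf h^2(\hat p,p_f)$.

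For the lower bound, place the last block of Appendix B among the missing features, and the other blocks among the observed ones. All decoders of that construction then give $x^{\rm obs}$ the same law. A conditional estimator thus yields a joint estimator with the same loss. ∎

## 5 Conclusion

The statistical cost of a smooth DLVM is described by the product formula (1). The exact likelihood can attain this cost, but constraints on the variance and on the Lipschitz constant do not always suffice for it to do so.

Several questions remain. We have not optimised the logarithms, and the optimality of the network of Section 3.2 is proved only in the stated range. Our estimators are global maximisers, and we make no claim about computing them. It would be useful to know which of these rates survive when the likelihood is replaced by a variational bound.

## Appendix A. Proof of Theorem 1: the upper bound

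### A.1 Three lemmas

Let $\mathcal K$ be the Hilbert direct sum of the tensor powers of the Euclidean space containing $H$. For $|u|\le1/2$, put

$$K(u)=(1,u,u^{\otimes2},\dots)\in\mathcal K.$$

Let $K_D$ be its truncation at order $D=\lceil\log^2n\rceil$, so that $\|K-K_D\|\le2^{-D}$ is negligible. The $j$-th derivative of $u^{\otimes l}$, applied to a tensor $T$, is a sum of at most $l^j$ permutations of $T\otimes u^{\otimes(l-j)}$. Hence, in any dimension,

$$\|\nabla^jK_D(u)[T]\|\le C_j\|T\|\qquad(|u|\le1/2). \tag{2}$$

Write $p_G=\int\Phi(\cdot\mid\eta)\,dG(\eta)$. The first lemma compares densities with moment tensors. For Gaussian locations, such comparisons appear in Bandeira et al. (2020) and Doss et al. (2023).

**Lemma 1.** *Let $\rho>0$ be a small enough constant. For each $\eta_0\in H$, there is a linear map $\Lambda$ from $\mathcal K$ to functions of $x$ such that:*

- *$\Lambda K(u)=\Phi(\cdot\mid\eta_0+\rho u)$, and $\Lambda K_D(u)$ is its Taylor polynomial of degree $D$ in $u$;*
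- *$\int\Lambda M$ is the component of order zero of $M$;*
- *$\int(\Lambda M)^2/p_G\le C\|M\|^2$ for every probability measure $G$ on the ball $B(\eta_0,\rho/2)$.*

*In particular, two such measures satisfy*

$$\mathrm{KL}(p_{G'}\|p_G)\le C\Big\|\int K\big((\eta-\eta_0)/\rho\big)\,d(G'-G)(\eta)\Big\|^2. \tag{3}$$

*Proof.* In all three cases, the log-partition function $A$ of one feature is holomorphic, with bounded second derivatives, on a complex neighbourhood of $H_1$ of fixed width. Let $\bar\eta$ be the mean of $G$. Jensen's inequality gives

$$p_G\ge\Phi(\cdot\mid\bar\eta)\exp\Big(-C\int|\eta-\bar\eta|^2dG\Big)\ge c\,\Phi(\cdot\mid\bar\eta). \tag{4}$$

For small complex $v$, the ratio $\varphi(\cdot\mid\bar\eta_l+v)/\varphi(\cdot\mid\bar\eta_l)$ has mean one under $\varphi(\cdot\mid\bar\eta_l)$. Its squared $L^2$ norm is

$$\exp\{A(\bar\eta_l+2\operatorname{Re}v)-2\operatorname{Re}A(\bar\eta_l+v)+A(\bar\eta_l)\}\le e^{C|v|^2}.$$

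By Cauchy's estimates, for small $\rho$ we can therefore write

$$\frac{\varphi(\cdot\mid\eta_{0,l}+\rho u_l)}{\varphi(\cdot\mid\bar\eta_l)}=1+\psi_l+\sum_{\alpha\ne0}c_{l,\alpha}u_l^\alpha.$$

Here $\psi_l$ and the $c_{l,\alpha}$ are centred, $\|\psi_l\|^2\le C|\eta_{0,l}-\bar\eta_l|^2$, and $\sum_\alpha\|c_{l,\alpha}\|^2\le1/2$.

The operator $t\mapsto t_0(1+\psi_l)+\sum_{\alpha\neq0} t_\alpha c_{l,\alpha}$, from square-summable sequences to $L^2$, has squared norm at most $1+2\|\psi_l\|^2$. The tensor product of these operators thus has norm at most $C$. Apply it to the distinct entries of the symmetrisation of $M$, indexed by monomials, and multiply by $\Phi(\cdot\mid\bar\eta)$. This defines $\Lambda M$. It pairs those entries with the Taylor coefficients of $\Phi(\cdot\mid\eta_0+\rho u)$, so it does not depend on $G$.

The squares of these entries sum to at most $\|M\|^2$. Together with (4), this gives the three properties. Finally, (3) follows from $\mathrm{KL}\le\chi^2$. ∎

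The second lemma is a form of the classical Abel–Goncharov expansion (see Davis, 1963).

**Lemma 2.** *Let $F$ be smooth on a convex set containing $u,y_0,\dots,y_{k-1}$. With $t_0,t_1,\dots$ independent and uniform on $[0,1]$, put $w_0=u$, $\delta_j=w_j-y_j$ and $w_{j+1}=y_j+t_j\delta_j$. Then*

$$F(u)=\sum_{j<k}\nabla^jF(y_j)[T_j]+R,$$

*where $T_0=1$, $T_j=\mathbb E[\delta_0\otimes\dots\otimes\delta_{j-1}]$ and $R=\mathbb E\,\nabla^kF(w_k)[\delta_0,\dots,\delta_{k-1}]$. In any norm, $\|\delta_j\|\le2\max_{l\le j}\|u-y_l\|$.*

*Proof.* Iterate the identity $\nabla^jF(w_j)=\nabla^jF(y_j)+\mathbb E_{t_j}\nabla^{j+1}F(w_{j+1})[\delta_j]$. The bound holds because $w_j$ lies in the convex hull of $u,y_0,\dots,y_{j-1}$. ∎

The third lemma is the standard bound for penalised likelihoods, in the tradition of Barron and Cover (1991).

**Lemma 3.** *Let the data have density $p_0$. Consider countably many nonnegative integrable functions $q$, with weights satisfying $\sum_qe^{-\pi(q)}\le1$. There is a random variable $Z$ with $\mathbb Ee^{Z/2}\le1$ such that, for all $q$,*

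$$n\,\mathsf h^2(q,p_0)\le\ell(p_0)-\ell(q)+2\pi(q)+n\Big(\int q-1\Big)+Z.$$

*If the $q$ are densities, a maximiser of $\ell(q)-2\pi(q)$ has risk at most $\inf_q\{\mathrm{KL}(p_0\|q)+2\pi(q)/n\}$.*

*Proof.* We have

$$\mathbb Ee^{(\ell(q)-\ell(p_0))/2}=\Big(\int\sqrt{qp_0}\Big)^n\le e^{-n(\mathsf h^2(q,p_0)+1-\int q)/2}.$$

Let $Z$ be the smallest value for which all the stated inequalities hold. Bounding the supremum over $q$ by a sum gives $\mathbb Ee^{Z/2}\le1$. The last claim follows by taking expectations, since $\mathbb EZ\le0$. ∎

### A.2 Describing a DLVM with about $mp$ numbers

Let $N<m\le2n$ and $r=m/N$. Define $k\ge2$ by $p^{k-2}<r\le p^{k-1}$. This integer is bounded, since $p\ge n^{1/\kappa}$.

Split $[0,1]^d$ into $N_0=\lceil N^{1/d}\log^Cn\rceil^d$ equal cubes, called *cells*. For $C$ large, each $f\in\mathcal F$ satisfies $|f-\eta_c|\le\log^{-3}n$ on cell $c$, for some $\eta_c$ in a fixed finite subset of $H$ of log-cardinality $\lesssim p$. On this cell, put $u=(f-\eta_c)/\rho$, so that $|u|\le1/4$. Let $\mathbb E_c$ denote the average over the cell, and let $M_c=\mathbb E_cK_D(u)$.

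Set $r_0=r$, and $r_j=r/p^{j-1}$ for $1\le j<k$. The $j$-th partition splits the cell into $\lceil r_j^{1/d}\rceil^d$ equal cubes. Let $y_j$ be the piecewise Taylor polynomial of $u$ of degree $s$ on this partition. Since $LN^{-\beta/d}\le1$, we have

$$|u-y_j|\le a(Nr_j)/4.$$

Apply Lemma 2 to $K_D$ at each $z$. Draw $z_1,\dots,z_{\lceil r\rceil}$ independently and uniformly in the cell, and define

$$\hat M_c=\sum_{j<k}\mathbb E_c\nabla^jK_D(y_j)[T_j]+\frac1{\lceil r\rceil}\sum_lR(z_l). \tag{5}$$

By (2),

$$\mathbb E\hat M_c=M_c,\qquad\mathbb E\|\hat M_c-M_c\|^2\le\frac Cr\prod_{j<k}a(Nr_j)^2=Cb(m). \tag{6}$$

**Lemma 4.** *The set of possible values of $\hat M_c$, over all $f$ and all draws, has an $e^{-\log^4n}$-net of log-cardinality $\lesssim rp$.*

*Proof.* On each cube of the $j$-th partition, $\nabla^jK_D(y_j(z))$ is a polynomial in $z$ of degree at most $sD$. We may thus replace $T_j$ in (5) by its $L^2$ projection $\bar T_j$ on piecewise polynomials of that degree. For $j\ge1$, this projection lies in a space of dimension $\lesssim r_jp^j=rp$.

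The other parameters of (5) are the $y_j$ and the vectors $u(z_l),y_j(z_l)$. Their total dimension is also $\lesssim rp$. Use the normalised $L^2$ norm for the $\bar T_j$, and supremum norms for the rest. The parameters are then bounded by $C$, and (5) is $C$-Lipschitz in them by (2). The volumetric covering bound concludes the proof. ∎

### A.3 The sieve

Take $m=2m_*\le 2n$, so that $b(m)\le mp/n$.

Suppose first that $m>N$. For each $f$ and each cell, choose a draw with $\|\hat M_c-M_c\|^2\le Cb(m)$, and round it to the net. Label $f$ by these net points and by the centres $\eta_c$. The logarithm of the number of labels is $\lesssim mp$. Keep one decoder for each label that occurs. If $f$ and $g$ share a label, then (3) and joint convexity over the cells give

$$\mathrm{KL}(p_f\|p_g)\le Cb(m)+1/n.$$

Suppose next that $m\le N$ and $a(m)<1$. Rounding piecewise Taylor polynomials gives a $Ca(m)$-net of $\mathcal F$ in supremum norm, of log-cardinality $\lesssim mp$. Since $\mathrm{KL}(p_f\|p_g)\le C\sup|f-g|^2$, the approximation error is again at most $Cb(m)$.

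In both cases, Lemma 3 bounds the risk of maximum likelihood over the sieve by $\lesssim mp/n$. In the remaining case $b(m)=1$, so $\varepsilon_n\ge1/2$ and the bound is trivial. ∎

## Appendix B. Proof of Theorem 1: the lower bound

We show that

$$\mathcal R_n\gtrsim\min\{b(m),mp/n\}\qquad(1\le m\le n). \tag{7}$$

The theorem follows by taking $m=\max(1,m_*/2)$.

We only use outputs $\varphi_t$ that are $\mathcal N(t,1)$ or Bernoulli with logit $t$. Let $\chi(x)$ be $\operatorname{sign}(x)$ or $2x-1$, respectively. The function $\mu(t)=\mathbb E_t\chi$ is odd, and $\mu'\ge1/3$ on $[-1,1]$. Under $\varphi_0$, the function $\psi_t=\varphi_t/\varphi_0-1$ is centred, and $\|\psi_t\|^2\le2t^2$ for $|t|\le1$.

Let $k=1$ if $m\le N$, and define $k$ as in Appendix A.2 otherwise. Reserve at most $p/4$ features for block $0$. Reserve $P$ features for each of the blocks $1,\dots,k$, where $P$ is the largest $d$-th power not exceeding $p/(4k)$. Unused features have parameter zero. In this appendix, $x_{j,l}$ is feature $l$ of block $j$.

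The *core* $Q^\circ$ of a cube $Q$ is the concentric cube with half its side. Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on its core. Let $\omega_Q$ be its rescaling to $Q$. A sum of such bumps on disjoint cubes of side $\varsigma$, with vector coefficients of norm $\alpha$, has Hölder constant at most $C\alpha\varsigma^{-\beta}$.

**Step 1: distinguishable regions.** Let $N'=\min(m,N)$. We construct a decoder $f^{(0)}$ for block $0$, with Hölder bounds $L/2$. It comes with $J\approx N'$ disjoint congruent cubes $Q_c$ of volume $\approx1/J$, and disjoint events $A_c$ depending on block $0$, such that:

- $f^{(0)}$ is affine on $Q_c$, with oscillation at most $C/\log n$;
- $1-\mathbb P(A_c\mid z)$ is negligible, uniformly over $z\in Q_c$;
- $\mathbb P(A_c)\le2/J$.

Let $t=\lfloor N'^{1/d}/\log^Cn\rfloor$, with $C$ large. If $t<2$, take $J=1$, $f^{(0)}=0$, the whole cube and the sure event. Otherwise, use the grid of $t^d$ cubes.

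If $\beta\le1$, give the grid cubes distinct sign words of length $O(\log n)$, and repeat each letter $\lceil\log^2n\rceil$ times. On each grid cube, let $f^{(0)}$ be its word times its bump. The Hölder constant is at most $Ct^\beta\log^{3/2}n\le L/2$. Let $Q_c$ be the core of grid cube $c$, and $A_c$ the event that majority votes of $\chi$ return its word.

If $\beta>1$, take $f^{(0)}(z)=(t\log n)z$ in case (G). In the other cases, repeat each coordinate of $z$ on $\lceil t^2\log^2n\rceil$ features, which is possible because $L\le\sqrt p$. Estimate $z$ by rescaling in the first case, and by inverting $\mu$ at the averages of $\chi$ in the others. Let $A_c$ be the event that the estimate falls in grid cube $c$. Let $Q_c$ be the concentric cube of side $1/(t\log^2n)$.

In all cases, Gaussian tails or Hoeffding's inequality bound the error probability on $Q_c$ by $e^{-c\log^2n}$. Keeping the half of the cubes with the smallest $\mathbb P(A_c)$ gives the third property.

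**Step 2: a tree of bumps.** If $k\ge2$, choose a $d$-th power $r_1$ such that

$$\log^{d+3}n\le r_1\le P,\qquad r_1\approx m/(Np^{k-2}),$$

and set $r_2=\dots=r_{k-1}=P$. The cubes $Q_c$ form level $0$. Level $j$ is obtained by splitting the core of each cube of level $j-1$ into $r_j$ equal cubes.

The cubes of level $k-1$ are the *leaves* $Q_{c,i}$, with addresses $i=(i_1,\dots,i_{k-1})$. Each $Q_c$ contains $r=\prod_{j=1}^{k-1}r_j$ leaves, and $Jr\approx m$. Empty products equal one.

With $C$ large, put

$$\alpha_j=\frac{a(m/p^{k-1-j})}{\log^Cn}\quad(1\le j<k),\qquad\alpha_k=\frac{a(m)}{\log^Cn}.$$

For $1\le j<k$, block $j$ of the decoder equals $\alpha_j\omega_Qe_{i_j}$ on each cube $Q$ of level $j$, where $e_{i_j}$ is a coordinate vector. For signs $v\in\{\pm1\}^{B}$ with $B=JrP$, and for $0<\tau\le\alpha_k$, block $k$ equals

$$\frac{\tau}{\sqrt P}\sum_{c,i}\omega_{Q_{c,i}^\circ}(z)\,v_{c,i},\qquad v_{c,i}\in\{\pm1\}^P.$$

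For $1\le j<k$, a cube of level $j$ has volume $\approx p^{k-1-j}/m$, and the leaves have volume $\approx1/m$. The resulting decoder therefore belongs to $\mathcal F$. Call its density $p_v$. On the core of leaf $(c,i)$, block $j$ is constant and equal to $\alpha_je_{i_j}$, for $1\le j<k$.

Define

$$\Delta^2=\frac{\tau^2}r\prod_{1\le j<k}\alpha_j^2.$$

Choose the largest $\tau\le\alpha_k$ with $n\Delta^2\le B/\log n$. Then $\Delta^2\approx\min\{b(m),mp/n\}$.

**Step 3: separation.** Given $v$ and $v'$, let $\xi=v-v'$. Consider the statistic $T=\sum_c\mathbf 1_{A_c}T_c$, where

$$T_c=\sum_{i,l}\xi_{c,i,l}\;\chi(x_{k,l})\prod_{1\le j<k}\chi(x_{j,i_j}).$$

Given $z$, the monomial indexed by $(i,l)$ has mean zero unless $z$ lies in the core of a leaf with address $i$. For any leaf $Q$, put

$$\vartheta=\prod_{1\le j<k}\mu(\alpha_j)\int\mu\big(\tau\omega_{Q^\circ}(z)/\sqrt P\big)\,dz\ \gtrsim\ \frac{\tau\prod_{1\le j<k}\alpha_j}{Jr\sqrt P}.$$

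Since $\mu$ is odd, $\mathbb E_vT-\mathbb E_{v'}T$ is a linear combination of the products $\xi_{c,i,l}\xi_{c',i,l}$. By Step 1, the coefficient is $(1-o(1))\vartheta$ when $c=c'$, and a negligible multiple of $\vartheta$ otherwise. Hence

$$\mathbb E_vT-\mathbb E_{v'}T\ge\vartheta|\xi|^2/2.$$

When all parameters are zero, $T_c$ is a polynomial of degree $k$ in independent uniform signs, with second moment $|\xi_c|^2$. Bonami's (1970) inequality bounds its fourth moment by $9^k|\xi_c|^4$. Given $z$, the likelihood ratio of blocks $1,\dots,k$ has bounded $L^2$ norm, so $\mathbb E_v[T_c^2\mid z]\le C|\xi_c|^2$. These blocks are conditionally independent of block $0$. Therefore $\mathbb E_vT^2\le C|\xi|^2/J$, and the Cauchy–Schwarz inequality gives

$$\mathsf h^2(p_v,p_{v'})\ge\frac{(\mathbb E_vT-\mathbb E_{v'}T)^2}{2\mathbb E_vT^2+2\mathbb E_{v'}T^2}\gtrsim\Delta^2\,\frac{|v-v'|^2}B. \tag{8}$$

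**Step 4: the data reveal little.** Let $V$ be uniform on $\{\pm1\}^B$. Reveal for each observation which $Q_c$, if any, contains its code. This only increases the information about $V$. Outside these cubes, the law of an observation does not depend on $v$.

Let $q_{c,v}$ be the density given $z\in Q_c$. Let $q_c$ be the output density whose block $0$ has the value of $f^{(0)}$ at the centre of $Q_c$, and whose other parameters are zero. Applying (4) on the symmetric set $Q_c\setminus Q_c^\circ$ shows that $q_{c,v}/q_c$ is bounded below by a positive constant. Consequently,

$$\mathrm{KL}(q_{c,v}\|q_{c,v'})\le C\,\|(q_{c,v}-q_{c,v'})/q_c\|_{L^2(q_c)}^2. \tag{9}$$

Up to a term that does not depend on $v$, the ratio $q_{c,v}/q_c$ is the sum over $i$ of

$$\frac1{|Q_c|}\int_{Q_{c,i}^\circ}F_c(z)\prod_{1\le j<k}\big(1+\psi_{\alpha_j}(x_{j,i_j})\big)\Big[\prod_{l\le P}\big(1+\psi_{\tau\omega(z)v_{c,i,l}/\sqrt P}(x_{k,l})\big)-1\Big]dz.$$

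Here $\omega=\omega_{Q_{c,i}^\circ}$, and $F_c(z)$ is the likelihood ratio of block $0$, which has bounded norm. Expanding the products gives orthogonal terms indexed by $S\subseteq\{1,\dots,k-1\}$ and by nonempty $U\subseteq\{1,\dots,P\}$. Call a term *high* if $|S|+|U|\ge k$, and *low* otherwise.

*The high terms are small.* For one leaf, their sum has squared norm at most

$$\frac C{r^2}\sum_S\prod_{j\in S}\alpha_j^2\sum_{l\ge k-|S|}\frac{(2\tau^2)^l}{l!}\le\frac{C\tau^2}{r^2}\prod_{1\le j<k}\alpha_j^2,$$

because $\tau\le\alpha_j$ for all $j$. The vectors $V_{c,i}$ are independent. The sum of the high terms over all leaves of $Q_c$ thus has variance at most $C\Delta^2$, as a random element of $L^2(q_c)$.

*The low terms depend on few statistics.* There are no low terms if $k=1$. Otherwise, Lemma 1 and Step 1 allow us to replace $F_c(z)$, with negligible error, by a polynomial in $z$ of degree $\lceil\log n\rceil$.

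The leaves of $Q_c$ are translates of one of them by $\varsigma\zeta_i$, where $\varsigma$ is their side, $\zeta_i\in\mathbb Z^d$ and $|\zeta_i|\le n^C$. Moreover, any function of a sign is affine in that sign. After the replacement, the sum of the low terms is therefore determined by the integers

$$\sum_{i:\ i_S=\sigma}\zeta_i^\gamma\prod_{l\in U}v_{c,i,l},\qquad|S|+|U|\le k-1,\quad|\gamma|\le\lceil\log n\rceil,$$

where $\sigma$ ranges over the partial addresses on $S$.

Let $W$ collect these integers over all $c$, at $v=V$. There are at most $CJP^{k-1}\log^dn$ of them, each bounded by $e^{C\log^2n}$. Since $B=Jr_1P^{k-1}$, the entropy of $W$ is at most

$$CJP^{k-1}\log^{d+2}n\le CB/\log n.$$

For $k=1$, let $W$ be constant.

Let $V'$ be a conditionally independent copy of $V$ given $W$. The low terms of $V$ and $V'$ agree up to a negligible error. Their high terms differ by at most $C\Delta^2$ in mean square. The chain rule, convexity of KL and (9) now give

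$$I(V;x_1,\dots,x_n)\le\frac{CB}{\log n}+n\sum_c|Q_c|\,\mathbb E\,\mathrm{KL}(q_{c,V}\|q_{c,V'})\le\frac{CB}{\log n}+Cn\Delta^2+1=o(B).$$

**Step 5: conclusion.** A Hamming ball of radius $B/4$ has uniform measure at most $e^{-B/8}$. By Fano's inequality in its distance form (Duchi and Wainwright, 2013), any estimate of $V$ is within distance $B/4$ of $V$ with probability at most $8(I+\log2)/B=o(1)$.

Given $\hat p$, let $\hat V$ minimise $\mathsf h(\hat p,p_v)$. Then $\mathsf h(\hat p,p_V)\ge\mathsf h(p_{\hat V},p_V)/2$. Together with (8), this gives $\mathcal R_n\gtrsim\Delta^2$, which is (7). ∎

## Appendix C. Proof of Theorem 2

The decoders in $\mathcal F$ are now bounded by $1+\sqrt d$. By Gaussian concentration and a union bound, with probability at least $1-1/n$,

$$\Big|\sum_{i\in S}x_i\Big|\le\sqrt{p|S|}+C|S|\sqrt{\log n}\qquad\text{for all }S\subseteq\{1,\dots,n\}. \tag{10}$$

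We work on this event. In particular, $|x_i|\le C\sqrt p$.

### C.1 The risk bound

Let $p_0$ be the true density. Apply the construction of Appendix A.2 to $f=\hat f$, with $m=2m_*$. Here $N=1$ and $N_0\lesssim1$. The functions $y_j$ are piecewise constant, and their values are values of $u$.

**Few observations are memorised.** Let $e(z)=f(z)-\eta_c$ on cell $c$, and let $W_i=\sup_z|\langle x_i,e(z)\rangle|$. Call $i$ *regular* if $W_i\le1$. We claim that

$$\sum_{i\text{ not regular}}W_i\lesssim p+p^{d/2}. \tag{11}$$

Subdividing the cells dyadically gives $e=\sum_{j=0}^{j_*}e_j+e'$, where $\sqrt p\le2^{j_*}<2\sqrt p$. The function $e_j$ takes $\lesssim2^{jd}$ values, of norm at most $C2^{-j}\log^{-3}n$. The remainder satisfies $|\langle x_i,e'\rangle|=o(1)$.

Put $\lambda=\log^{-2}n$, and let $w$ be a value of $\pm e_j$. Let $\Sigma$ be the sum of those $\langle x_i,w\rangle$ that exceed $\lambda$. There are at most $\Sigma/\lambda$ such terms. Hence (10) gives $\Sigma\le|w|\sqrt{p\Sigma/\lambda}+\Sigma/2$, so that $\Sigma\le4p|w|^2/\lambda$.

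The terms of size at most $\lambda$ contribute $o(1)$ to $W_i$. Therefore

$$\sum_i(W_i-1/2)_+\lesssim\sum_{j\le j_*}2^{jd}\,p\,4^{-j},$$

which proves (11).

**An unbiased approximation at the other observations.** As in Li and Barron (1999), we compare the likelihood with that of a random approximation. Let $\Lambda_c$ be the map of Lemma 1 at $\eta_c$, and set

$$q=\frac1{N_0}\sum_c\Lambda_c\hat M_c,\qquad\bar p=\frac1{N_0}\sum_c\Phi(\cdot\mid\eta_c).$$

Expectations in this paragraph and the next refer to the draws in (5), with the data fixed. We have $\int q=1$. By Lemma 1, (6) and convexity, the quantity $X=\int(q-p_f)^2/p_f$ satisfies $\mathbb EX\le Cb(m)+1/n$.

Let $i$ be regular, so that $c\le p_f(x_i)/\bar p(x_i)\le C$. We have $\Lambda_cK_D(w)(x_i)=\Phi(x_i\mid\eta_c)F_D(w)$, where $F_D$ is the Taylor polynomial of degree $D$ of

$$F(w)=\exp\big(\rho\langle x_i-\eta_c,w\rangle-\rho^2\langle w,w\rangle/2\big).$$

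Put $\|w\|_i=|w|+|\langle x_i,w\rangle|$. Apply Cauchy's formula to $\zeta\mapsto F(\zeta w)$ on $|\zeta|=2$. For $\|w\|_i\le C$, it gives

$$|F(w)-F_D(w)|\le C2^{-D},\qquad|\nabla^kF_D(w)[\delta_0,\dots,\delta_{k-1}]|\le C\prod_j\|\delta_j\|_i.$$

The first bound shows that $\mathbb Eq(x_i)/p_f(x_i)-1$ is negligible. The second bound and Lemma 2 show that

$$\frac{|\Lambda_cR(z)(x_i)|}{\Phi(x_i\mid\eta_c)}\le C\prod_{j<k}\max_{l\le j}\|u(z)-y_l(z)\|_i\le C.$$

By (10), any vector $w$ satisfies $\|w\|_i\le2|w|\log n$ for all but $Cp$ indices $i$. For each $z$, the product above is thus $\lesssim\prod_{j<k}a(r_j)$ for all but $Cp$ regular indices. Averaging over $z$ and summing over the cells, we obtain

$$\mathbb E\sum_{i\text{ regular}}\big(q(x_i)/p_f(x_i)-1\big)^2\lesssim nb(m)+p. \tag{12}$$

Now round each $\hat M_c$ to the net of Lemma 4, chosen among the possible values so that $\int q=1$ still holds. The Taylor coefficients of $F_D$ have total size at most $e^{C\log^3n}$. The rounding thus has a negligible effect on all these estimates.

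**Comparing likelihoods.** Let $\tilde q=\max(q,0)+\bar p/n$. These functions range over a fixed set of log-cardinality $\lesssim mp$. They satisfy

$$\int\tilde q-1\le X+1/n,\qquad\mathsf h^2(\tilde q,p_f)\le2X+2/n.$$

At a regular point, put $t=q(x_i)/p_f(x_i)$. Considering $t\ge1/2$ and $t<1/2$ separately gives

$$\log\frac{\tilde q(x_i)}{p_f(x_i)}\ge(t-1)-C(t-1)^2\log n.$$

At any other point, this logarithm is at least $-W_i-\log n-C$. By (11) and (12),

$$\mathbb E[\ell(p_f)-\ell(\tilde q)]\lesssim nb(m)+p+p^{d/2}.$$

Finally, $\ell(p_0)\le\ell(p_f)$. Apply Lemma 3 to $\tilde q$, use the triangle inequality, and average over the draws. This gives

$$n\,\mathsf h^2(p_f,p_0)\lesssim nb(m)+mp+p^{d/2}+Z_+.$$

Since $\mathbb EZ_+\le2$ and $b(m)\le mp/n$, the first claim follows. ∎

### C.2 Inconsistency

Put $\Gamma=\sqrt p\,n^{-1/d}$, so that $\Gamma/\log n\to\infty$. Up to an additive constant, the mean log-likelihood is

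$$\mathcal L(f)=\frac1n\sum_i\log\int e^{\langle x_i,f(z)\rangle-|f(z)|^2/2}\,dz.$$

With probability tending to one, every $x_i$ has norm at least $\sqrt p/2$, and its first $d$ coordinates are $O(\sqrt{\log n})$. We add these conditions to (10).

**Spikes have high likelihood.** Place $n$ disjoint balls in the cube, with centres $w_i$ and radius $\varrho=cn^{-1/d}$. The decoder

$$z\mapsto\sum_i(\varrho-|z-w_i|)_+\,\frac{x_i}{|x_i|}$$

belongs to $\mathcal F$. Restricting the $i$-th integral to $B(w_i,\varrho/2)$ shows that

$$\mathcal L(\hat f)\ge c\Gamma-C\log n. \tag{13}$$

**High likelihood uses the Lipschitz budget.** Write $f=(g,g')$, where $g$ holds the first $d$ coordinates. Define $\tau\in[0,1]$ by $\tau^{4d}=\int\|\nabla g'\|_{\rm op}^2$. We claim that

$$\mathcal L(f)\le C\big(\tau\Gamma+\sqrt{\log n}\big). \tag{14}$$

If $\tau=0$, then $g'$ is constant and this follows from (10). Otherwise, consider the dyadic cubes of side $2^{-j}$. On all but a fraction $\tau^{2d}$ of them, the average of $\|\nabla g'\|_{\rm op}^{2d}$ is at most $\tau^{2d}$. Morrey's inequality, applied to each scalar projection, shows that their images have diameter at most $C\tau2^{-j}$. Split each remaining cube into $\lceil1/\tau\rceil^d$ pieces, and use the Lipschitz bound. The image of $g'$ thus has a $C\tau2^{-j}$-net with at most $C2^{jd}$ points.

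For each $i$, choose a point of this image that maximises the inner product with $x_i$. Link it to the net of level $j_*=\lceil d^{-1}\log_2n\rceil$. Link each net point to a nearest point of the previous net, and the points of level zero to the origin.

The links of level $j$ divide the observations into at most $C2^{jd}$ groups with a common increment; the finest links use singletons. By (10) and Cauchy–Schwarz, the norms of the group sums add up to at most $C(\sqrt{pn2^{jd}}+n\sqrt{\log n})$. Since $p\le n$, it follows that

$$\mathcal L(f)\le C\sqrt{\log n}+C\tau\sum_{j\le j_*+1}2^{-j}\sqrt{p2^{jd}/n}.$$

For $d\ge3$, the last term dominates this geometric sum, which proves (14). Comparing (13) and (14), the maximiser has $\tau\ge c$. Since $\|\nabla f\|_F^2\le d$, its first $d$ coordinates satisfy

$$\int\|\nabla g\|_F^2\le d-c. \tag{15}$$

**The remaining budget cannot fit the signal.** Consider the 1-Lipschitz maps $g:[0,1]^d\to\mathbb R^d$ that satisfy $|g(0)|\le1$ and (15). This set does not depend on $n$ or $p$. It is compact in supremum norm, by Arzelà–Ascoli and lower semicontinuity of the Dirichlet energy.

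The arithmetic–geometric mean inequality gives $|\det\nabla g|\le\|\nabla g\|_F^2/d$. By the area formula, the image of such a $g$ has volume less than one. Hence $g(z)$ is not uniform on the unit cube. Gaussian convolution is injective, so the $d$-dimensional density $p_g$ differs from $p_{\rm id}$.

By continuity and compactness, $\mathsf h(p_g,p_{\rm id})$ is bounded below on this set. Marginalisation decreases the Hellinger distance, so the second claim follows. ∎

## Appendix D. Proof of Theorem 3

We may assume that $m_*p<n$, since the claim is otherwise trivial. Then $Np<n$ and $L\le n$. The bounds $b(m)\le N/m$ and $n\le Np^3$ imply $m_*\le Np$.

Let $m=2m_*$ and $r=m/N$. We have

$$\frac{a(m)^4}r\le\frac{mp}n,\qquad\frac{a(Np)^2}p\le\frac{Cmp}n. \tag{16}$$

If $m\le Np$, the first inequality is $b(m)\le mp/n$. Otherwise, it follows from $m^2\ge Nn/p$. Multiplying it by $mp/n$ gives

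$$(mp/n)^2\ge a(m)^4Np/n\ge a(m)^4/p^2.$$

This proves the second inequality, because $m\le2Np$.

**Projection.** On each cell, use (5) with the expansion stopped at $k=2$, so that $y_0=y_1$. Choose a draw with $\|\hat M_c-M_c\|^2\le Ca(m)^4/r$. Let $E_c$ be spanned by the values of $y_0$, the values of $\bar T_1$, and the vectors $u(z_l)$. Then $\dim E_c\lesssim r$, and $\hat M_c$ belongs to $\bigoplus_jE_c^{\otimes j}$.

Let $\Pi$ be the orthogonal projection on $E_c$. The orthogonal projection of $M_c$ on $\bigoplus_jE_c^{\otimes j}$ is $\mathbb E_cK_D(\Pi u)$. Therefore

$$\|M_c-\mathbb E_cK_D(\Pi u)\|^2\le Ca(m)^4/r. \tag{17}$$

**Discretisation.** Split the cell into $\lceil p^{1/d}\rceil^d$ equal cubes. On each of them, $K_D(\Pi u)$ is within $Ca(Np)$ of a polynomial of degree at most $sD$, by Taylor's theorem and (2).

By Carathéodory's theorem, some finitely supported probability measure on the cube reproduces the averages of $K_D(\Pi u)$ and of all polynomials of that degree. Consider the polytope of probability measures on this support with the same polynomial moments. Its vertices have at most $(sD+1)^d$ atoms, and our measure is an average of vertices. Draw a vertex according to this average, independently for each cube.

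The resulting quadratures are unbiased for $K_D(\Pi u)$, and each has error at most $Ca(Np)$. Their average has mean squared error at most $Ca(Np)^2/p$. This step is a stratified form of Maurey's argument, as in Makovoz (1996) and Siegel and Xu (2024).

Fix a draw that achieves this bound. By (16) and (17), we obtain a probability measure $G_c$ with $\lesssim p$ atoms in $(\eta_c+E_c)\cap B(\eta_c,\rho/4)$ such that

$$\Big\|M_c-\int K_D\big((\eta-\eta_c)/\rho\big)\,dG_c(\eta)\Big\|^2\le Cmp/n. \tag{18}$$

**The network.** Let the columns of $U$ be the centres $\eta_c$ and orthonormal bases of the spaces $E_c$. This uses $\lesssim Nrp$ nonzero weights. Each of the $\lesssim Np$ atoms of $N_0^{-1}\sum_cG_c$ is $U$ times a vector with $\lesssim r$ nonzero entries, all bounded by one.

Partition $[0,1]$ into intervals whose lengths are the masses of these atoms. Approximate the indicator of an interval $[t,t']$ by

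$$\tfrac12\big[\tanh(n^\nu(z-t))-\tanh(n^\nu(z-t'))\big].$$

Let the two corresponding columns of $V$ be $\pm1/2$ times the coefficient vector of the atom. Round all weights to the grid, and set the unused ones to zero. Then $\|\theta\|_0\lesssim Nrp=mp$.

The numbers of active units and the entries of $U$ and $V$ are all $\lesssim n$. For a large enough absolute $\nu$, the network is thus within $n^{-4}$ of the intended atom, outside a set of codes of measure at most $n^{-4}$. Consequently,

$$p_{f_\theta}\ge(1-N_0n^{-4})\,\frac1{N_0}\sum_cp_{G_c'},$$

where $G_c'$ is the law of $f_\theta(z)$ on the remaining codes assigned to cell $c$. This law is supported in $B(\eta_c,\rho/2)$ and still satisfies (18), with a larger constant.

By (3) and joint convexity, $\mathrm{KL}(p_f\|p_{f_\theta})\le Cmp/n$.

There are at most $(12n^{4\nu})^j$ networks with $j$ nonzero weights. Lemma 3 therefore applies with $\pi(\theta)=1+5\nu\|\theta\|_0\log n$, and bounds the risk by $\lesssim mp/n$. ∎
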